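# A short proof that unequal topics mislead the likelihood of topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model can prefer a wrong answer even when the true topics share no words. Lancichinetti *et al.* found that splitting a large topic in two gains at least $1/\pi$ in log-likelihood per document, which can pay for merging two small topics. Here we obtain this gain from Bayes' rule and the concavity of the binary entropy. One formula gives both constants in their analysis, $1/\pi$ and $(\log 2)^2$, in a few lines each. With Stirling's formula, it also proves the bound $1/\pi$ for every document length and vocabulary size, where the earlier derivation was asymptotic.

---

Probabilistic latent semantic analysis (PLSA) and latent Dirichlet allocation (LDA) choose topics by maximizing a likelihood. Lancichinetti, Sirer, Wang, Acuna, Körding and Amaral [1] tested this principle on a corpus whose topics are languages with disjoint vocabularies. Their main theoretical result is that, when the languages are unequal enough, PLSA and symmetric LDA rank an enormous number of wrong models above the generative one. Asymmetric LDA restores the right order, but the relative margin can be small.

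The hard part is to evaluate the gain from splitting a language into two "dialects". The derivation in [1], the only one we know of, sums the likelihood over two binomial tails, optimizes the dialects, and then approximates the resulting truncated means in two regimes. The constant $(\log 2)^2$ is stated without proof. The constant $1/\pi$ is claimed as a bound for all sizes, but is derived for long documents and large vocabularies.

We keep the models of [1] and reverse the conditioning: we ask what one word says about the dialect of its document. The optimization and the truncated means then disappear, and the lower bound involves a single binomial probability.

The ingredients are familiar. Slonim and Weiss [2] relate the likelihood of multinomial mixtures to mutual information, and Kearns, Mansour and Ng [3] explain how hard assignments reward balanced clusters. The information that one input carries about a Boolean function is studied in [4, 5]. Our limit $1/\pi$ corresponds to the classical degree-one Fourier weight $2/\pi$ of majority [6]. We do not rely on results from these works.

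## I. The most likely model can be the wrong one

Consider $K\ge3$ languages with disjoint vocabularies of $N\ge2$ words each. To write a document $d=(w_1,\dots,w_L)$, pick language $\ell$ with probability $f_\ell>0$ and draw $L\ge1$ independent uniform words from it.

A *model* consists of $K$ word distributions $\phi_t$ and a rule that assigns a topic $t(d)$ to each document from its word counts. Put $\phi_t(d)=\prod_i\phi_t(w_i)$. As in [1], where LDA is taken in the limit of small concentration parameters, the expected log-likelihood per document is

$$
\Lambda=\big\langle \log\big[\rho_{t(d)}\,\phi_{t(d)}(d)\big]\big\rangle .
$$

Here $\rho_t=1$ for PLSA and $\rho_t=1/K$ for symmetric LDA. For asymmetric LDA, $\rho_t$ is the probability that topic $t$ is used. Logarithms are natural.

The *generative model* has the languages as its topics. Call three of them English, French and Spanish, and let $f_U=f_F+f_S$. An *alternative model* merges French and Spanish into one uniform topic, and replaces English by two distributions $\phi_0,\phi_1$ on the English words. If $Z\in\{0,1\}$ is the dialect assigned to an English document, the *gain* is the average over English documents

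$$
C=\big\langle\log\big[N^L\phi_Z(d)\big]\big\rangle .
$$

**Theorem.**

**(a)** *For all $N\ge2$ and $L\ge1$, there are alternative models with $C>1/\pi$: at least $\frac12\binom{N}{N/2}$ of them if $N$ is even, and at least $2^{N/9}$ if $N$ is odd. Their gains tend to $1/\pi$ as $L\to\infty$. If also $N/L\to\infty$, other alternative models have $C\to(\log2)^2$. The gain never exceeds $\log 2$.*

**(b)** *For PLSA and symmetric LDA,*

$$
\Lambda_{\rm alt}-\Lambda_{\rm true}=f_E\,C-f_U L\log2 .
$$

*Hence all the models counted in* (a) *beat the generative model when $f_E\ge\pi Lf_U\log2$.*

**(c)** *For asymmetric LDA, no model beats the generative one. If $L\ge2$, every alternative model is strictly worse.*

**(d)** *For all three likelihoods, as $L\to\infty$ with the other parameters fixed, the models counted in* (a) *satisfy*

$$
\frac{\Lambda_{\rm alt}}{\Lambda_{\rm true}}\longrightarrow1+\frac{f_U\log2}{\log N}.
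$$

For $N=1000$, part (a) gives more than $10^{299}$ models. The ratio in (d) is printed with a minus sign in [1]. The sign is positive because both log-likelihoods are negative and, for long documents, $\Lambda_{\rm alt}$ is the smaller.

## II. A single word determines the gain

Fix a set $A$ of $a$ English words, with $0<a<N$, and an integer threshold $0\le j<L$. Write

$$
p=a/N,\qquad q=1-p,\qquad \sigma^2=Lpq .
$$

Give an English document the label $Z=1$ if more than $j$ of its words lie in $A$, and $Z=0$ otherwise. Take as dialects $\phi_z(w)=P(w_1=w\mid Z=z)$.

Let $Y\sim\mathrm{Bin}(L-1,p)$ count how many of $w_2,\dots,w_L$ lie in $A$, and set

$$
u=P(Y>j),\qquad \beta=P(Y=j).
$$

The first word affects the label only when $Y=j$. Thus $P(Z=1\mid w_1)$ equals $u+\beta$ if $w_1\in A$, and $u$ otherwise.

By Bayes' rule, $N\phi_z(w)=P(Z=z\mid w_1=w)/P(Z=z)$. All $L$ positions contribute equally to the gain, so

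$$
C=L\Big\langle\log\frac{P(Z\mid w_1)}{P(Z)}\Big\rangle
=L\big[h(u+p\beta)-p\,h(u+\beta)-q\,h(u)\big],\tag{1}
$$

where $h(y)=-y\log y-(1-y)\log(1-y)$.

The bracket is the height of $h$ above a chord. By the error formula for linear interpolation, it equals $-\frac12pq\beta^2h''(y)$ for some $y\in(u,u+\beta)$. Since $-h''(y)=1/[y(1-y)]\ge4$,

$$
\boxed{\;C=\frac{\sigma^2\beta^2}{2y(1-y)}\;\ge\;2\sigma^2\beta^2.\;}\tag{2}
$$

The inequality is an instance of Pinsker's. Both constants now follow.

**Threshold at the mean.** Let $|j-Lp|\le1$ and $\sigma\to\infty$. The de Moivre–Laplace theorem gives $u\to\frac12$ and $2\pi\sigma^2\beta^2\to1$. Then $y\to\frac12$, and Eq. (2) gives $C\to1/\pi$.

**Threshold at zero.** Let $j=0$, so that $\beta=q^{L-1}$ and $u=1-\beta$. Suppose $L\to\infty$ and $Lp\to\lambda\in(0,\infty)$, so that $\beta\to e^{-\lambda}$. Since $h(\beta)-\beta h'(\beta)=-\log(1-\beta)$, Eq. (1) gives

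$$
C=L\big[h(\beta-p\beta)-q\,h(\beta)\big]=-Lp\log(1-\beta)+O(Lp^2)\longrightarrow-\lambda\log(1-e^{-\lambda}).
$$

At $\lambda=\log2$ this is $(\log2)^2$. When $N/L\to\infty$, we reach this value by taking $a$ to be the integer nearest to $(N/L)\log2$.

No other $\lambda$ does better. With $x=e^{-\lambda}$, the limit is $\log x\,\log(1-x)$, which is symmetric about $\frac12$. Its derivative has the sign of $(1-x)\log(1-x)-x\log x$, and this function is concave on $[0,\frac12]$ and vanishes at both ends.

As a check, for $L=10$, $N=20$, $a=1$ and $j=0$, Eq. (1) gives $C\approx0.476$, the value reported in [1].

## III. Conclusions

The gain from splitting a language is $L$ times the information that one word carries about the dialect. At a central threshold, a word is decisive with probability about $1/\sqrt{2\pi Lpq}$, and its information is about $2pq$ times the square of this probability. The parameters cancel, which explains why the gain is nearly independent of the corpus.

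---

# Supplementary Information

**Outline.** Sec. S1 compares the likelihoods, proving parts (b)–(d) and the bound $C\le\log2$. Sec. S2 completes part (a) by showing that $C>1/\pi$ at every finite size, a case that the derivation in [1] does not cover.

## S1. Comparing the likelihoods

### A. PLSA and symmetric LDA

The weights $\rho_t$ are constant and cancel. An English document gains $C$ on average. A French or Spanish document loses $L\log2$, because each of its words becomes half as probable. This proves (b).

Letting documents mix topics in PLSA, or summing over the topic in LDA, does not rescue the generative model. Either change can only raise $\Lambda_{\rm alt}$, and leaves $\Lambda_{\rm true}$ unchanged because the vocabularies are disjoint.

### B. Asymmetric LDA

Let $P(d)$ be the true probability of a document, so that $\Lambda_{\rm true}=\langle\log P(d)\rangle$. For any model, Jensen's inequality gives

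$$
\Lambda-\Lambda_{\rm true}
=\Big\langle\log\frac{\rho_{t(d)}\phi_{t(d)}(d)}{P(d)}\Big\rangle
\le\log\sum_d\sum_t\rho_t\phi_t(d)=0 .
$$

Apply the same inequality to English alone, with the two dialects as topics and $\omega=P(Z=1)$. It gives $C\le h(\omega)\le\log2$.

Adding the contribution of the weights to the computation in (b), we find

$$
\Lambda_{\rm true}-\Lambda_{\rm alt}
=f_E\big[h(\omega)-C\big]+f_U\big[L\log2-h(f_F/f_U)\big].
$$

The first bracket is nonnegative, and the second is positive for $L\ge2$. This proves (c).

For the models counted in (a), $C$ is bounded. All three likelihoods therefore satisfy $\Lambda_{\rm true}=-L\log N+O(1)$ and $\Lambda_{\rm alt}=\Lambda_{\rm true}-f_UL\log2+O(1)$. This proves (d).

## S2. Appendix: documents of any length

### A. The gain exceeds $1/\pi$

*In each of the following cases, some threshold with $|j-Lp|\le1$ has $C>1/\pi$:*

- *(i) the fractional part of $Lp$ lies in $[\frac13,\frac23]$;*
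- *(ii) $Lp$ is an integer and $\frac13\le p\le\frac23$.*

We use the inequality $\log(1+t)\ge2t/(2+t)$ for $t\ge0$, together with Stirling's formula. For $\lambda>0$ and $n=\lfloor\lambda\rfloor$, put

$$
R(\lambda)=\sqrt{2\pi\lambda}\;e^{-\lambda}\lambda^n/n! .
$$

Robbins' form of Stirling's formula [7] states that, for integers $n\ge1$,

$$
-\frac1{12n}<\log R(n)<-\frac1{12n+1}.\tag{S1}
$$

Take $j=\lfloor Lp\rfloor$. Writing out $\beta=\binom{L-1}{j}p^jq^{L-1-j}$ and using $n^n/n!=n^{n-1}/(n-1)!$, we get

$$
\sqrt{2\pi}\,\sigma\beta=\frac{R(Lp)\,R(Lq)}{R(L)}.\tag{S2}
$$

**Case (i).** We have $R(L)<1$, and both $Lp$ and $Lq$ have fractional part in $[\frac13,\frac23]$. By Eqs. (2) and (S2), it suffices to show that $R(n+s)>1$ for integers $n\ge0$ and $s\in[\frac13,\frac23]$. For $n\ge1$,

$$
\begin{aligned}
\log R(n+s)&=\log R(n)+\big(n+\tfrac12\big)\log(1+s/n)-s\\
&>\frac{s(1-s)}{2n+s}-\frac1{12n}\;\ge\;\frac1{9n+3}-\frac1{12n}\;\ge\;0 .
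\end{aligned}
$$

For $n=0$, the function $R(s)^2=2\pi se^{-2s}$ is log-concave and exceeds $1.07$ at both $s=\frac13$ and $s=\frac23$.

**Case (ii).** Let $k=Lp$. The thresholds $k$ and $k-1$ have the same $\beta$, and their tail probabilities are $u$ and $u+\beta$. Their mean gain $\bar C$ is therefore given by Eq. (1) with $h$ replaced by $F(y)=\frac12[h(y)+h(y+\beta)]$. By the inequality between harmonic and arithmetic means,

$$
-2F''(y)=\Big(\frac1y+\frac1{1-y-\beta}\Big)+\Big(\frac1{1-y}+\frac1{y+\beta}\Big)
\ge\frac4{1-\beta}+\frac4{1+\beta}=\frac8{1-\beta^2}.
$$

The chord argument now gives $\bar C\ge2\sigma^2\beta^2/(1-\beta^2)$. This exceeds $1/\pi$ exactly when $\beta^2(2\pi\sigma^2+1)>1$.

To check this, note that $1/\sigma^2=1/k+1/(L-k)\le2$ and $L\le\frac92\sigma^2$, so $12L+1\le56\sigma^2$. By Eqs. (S1) and (S2),

$$
\begin{aligned}
\log\big[\beta^2(2\pi\sigma^2+1)\big]
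&=\log(2\pi\sigma^2\beta^2)+\log\Big(1+\frac1{2\pi\sigma^2}\Big)\\
&>-\frac1{6\sigma^2}+\frac2{12L+1}+\frac2{4\pi\sigma^2+1}\\
&\ge\frac1{\sigma^2}\Big(-\frac16+\frac1{28}+\frac1{2\pi+1}\Big)>0 .
\end{aligned}
$$

Hence one of the two thresholds has $C>1/\pi$.

### B. Counting the alternative models

The gain depends on $A$ only through its size. Since $\beta>0$, each dialect takes one value on $A$ and a different value on its complement. Different partitions $\{A,A^c\}$ thus give different models, and it remains to choose $a$.

If $N$ is even, take $a=N/2$. Case (i) applies for odd $L$ and case (ii) for even $L$. This gives $\frac12\binom{N}{N/2}$ models.

If $N$ is odd and divides $L$, take $a=(N-1)/2$, and case (ii) applies.

If $N$ is odd and does not divide $L$, let $m=N/\gcd(N,L)\ge3$. As $a$ runs over the residues modulo $N$, the fractional part of $La/N$ takes each value $i/m$ equally often. At least $(m-1)/3\ge2m/9$ of these values lie in $[\frac13,\frac23]$. So at least $2N/9$ choices of $a\in\{1,\dots,N-1\}$ satisfy (i), and one of them has $\min(a,N-a)\ge N/9$.

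For odd $N$ we therefore obtain $\binom Na\ge2^{\min(a,N-a)}\ge2^{N/9}$ models. In every case $\frac19\le p\le\frac89$, so $\sigma\to\infty$ as $L\to\infty$, and the gains tend to $1/\pi$ by Sec. II. This completes the proof of the theorem. ∎
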